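# Error bounds: A direct proof of the uniform slope estimates

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J52, 49J53, 58E30.

*Key words and phrases.* Error bounds, Slope, Proximal iteration, Ekeland variational principle.

**Abstract**

Fabian, Henrion, Kruger and Outrata showed that the error bound modulus of a lower semicontinuous function on a Banach space lies between its middle and upper uniform strict slopes. This note gives a short proof of their theorem, under the original assumptions, which quotes no variational principle and needs neither an ordering nor descent sets. The lower estimate comes from the single inequality defining an inexact proximal step, which is first summed and then passed to the limit.

## 1 Introduction

The study of *error bounds* goes back to Hoffman's work [12] on linear inequalities. Given a function $f$ and a point $\bar x$ at which it is finite, one asks whether the distance to the level set $S=\{x: f(x)\le f(\bar x)\}$ can be estimated, for some $c>0$, as

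$$d(x,S)\le c\,(f(x)-f(\bar x))_+\quad\text{for all } x \text{ near } \bar x. \tag{1}$$

*Metric subregularity*, *calmness* and *weak sharp minima* can all be expressed in this form; see [3, 8, 17].

Fabian, Henrion, Kruger and Outrata [8, Theorem 2.2] estimated the best constant in (1) from both sides by *uniform strict slopes*. Their sufficient criteria, primal and dual, all rest on this theorem. Its substantial half is deduced from the *Ekeland variational principle* [6], as are the related results of Ioffe [13], Azé and Corvellec [3], and Ioffe and Outrata [14], and the later refinements in [9, 17]. The shortest deduction known to me is that of Cuong and Kruger [4, Proposition 3.1]. It takes a few lines, but leaves the main difficulty inside the quoted principle (see Section 4).

That principle is usually proved by ordering the space and constructing a minimal element [7], [10, Section 3.2]. The *long orbit or empty value principle* [15] replaces the order by a multifunction of admissible descent steps. Gradient flows can be used when they are known to exist [5]. Descent schemes characterizing calmness were studied by Klatte and Kummer [16].

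The proof below puts no constraint on the steps. Each iterate nearly minimizes, over the whole space, the residual plus a multiple of the distance to the previous iterate. Testing this property at the previous iterate shows that the sequence converges. Testing it at an arbitrary fixed point bounds the slope at the limit.

The iteration itself is not new. It is an inexact proximal method in the tradition of Rockafellar [18] and Auslender [2], with the distance in place of its square. In finite dimensions one exact step suffices, which is Hiriart-Urruty's proof [11] of Ekeland's principle. The closest precedent I know is the work of Attouch and Soubeyran [1], who approach that principle through proximal algorithms with costs to move. I have not compared the details with their text, and I claim no priority for the fact that such iterations lead to Ekeland points. What is offered here is the resulting proof of the error bound theorem.

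Section 2 contains the theorem, its complete proof and the Lipschitz corollary. Section 3 records what the same proof gives in metric spaces. Section 4 compares it with the earlier arguments.

Throughout, $B_\rho(x)$ is the closed ball of radius $\rho$ about $x$, $d(x,A)$ is the distance from $x$ to $A$, and $a_+=\max(a,0)$. The notation $t\downarrow a$ means $t\to a$ with $t>a$. By convention, $\inf\emptyset=\infty$ and $a/0=\infty$ for $a>0$.

## 2 Error Bounds: Upper and Lower Estimates

Let $X$ be a normed space and let $f:X\to[-\infty,\infty]$ be finite at $\bar x$. Put

$$g(x):=(f(x)-f(\bar x))_+,\qquad S:=\{x\in X: g(x)=0\}.$$

Thus $g\ge0$ and $\bar x\in S$. For $f(x)$ finite and $u\ne x$, write

$$q(x,u):=\frac{(f(x)-f(u))_+}{\|u-x\|}.$$

**Definition 2.1** ([8]). *The error bound modulus and the upper and middle uniform strict slopes of $f$ at $\bar x$ are, respectively,*

$$\operatorname{Er}f(\bar x):=\liminf_{x\to\bar x,\ g(x)>0}\ \frac{g(x)}{d(x,S)}, \tag{2}$$

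$${}^{+}\overline{|\nabla f|}^{\diamond}(\bar x):=\liminf_{\substack{x\to\bar x,\ g(x)\downarrow0\\ \alpha\downarrow d(x,S)}}\ \sup_{0<\|u-x\|<\alpha}q(x,u), \tag{3}$$

$${}^{\circ}\overline{|\nabla f|}^{\diamond}(\bar x):=\liminf_{x\to\bar x,\ g(x)\downarrow0}\ \sup_{u\ne x,\ f(u)\ge f(\bar x)}q(x,u). \tag{4}$$

Property (1) holds for some $c>0$ exactly when $\operatorname{Er}f(\bar x)>0$. The next statement is [8, Theorem 2.2].

**Theorem 2.1.** *(i).* $\operatorname{Er}f(\bar x)\le{}^{+}\overline{|\nabla f|}^{\diamond}(\bar x)$.

*(ii). Suppose that $X$ is complete and $f$ is lower semicontinuous near $\bar x$. Then* ${}^{\circ}\overline{|\nabla f|}^{\diamond}(\bar x)\le\operatorname{Er}f(\bar x)$.

*Proof.* (i) Let $0<g(x)<\infty$ and $\alpha>d(x,S)$. Every $u\in S$ differs from $x$ and satisfies $q(x,u)\ge g(x)/\|u-x\|$. Letting $\|u-x\|\to d(x,S)$ with $u\in S$ shows that the supremum in (3) is at least $g(x)/d(x,S)$. Now take lower limits.

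(ii) We may assume that $\operatorname{Er}f(\bar x)$ is finite. Let $\operatorname{Er}f(\bar x)<\gamma<\infty$. By (2), there are points $x$ arbitrarily close to $\bar x$ with $g(x)<\gamma d(x,S)$. Fix one so close that $f$, and hence $g$, is lower semicontinuous at every point of $B_{2\|x-\bar x\|}(\bar x)$. Take $\varepsilon>0$ with $g(x)+\varepsilon<\gamma d(x,S)$.

Put $x_0=x$. For $k=1,2,\dots$, the function $g+\gamma\|\cdot-x_{k-1}\|$ has a finite infimum, so we can choose $x_k$, with $g(x_k)$ finite, such that

$$g(x_k)+\gamma\|x_k-x_{k-1}\|\le g(u)+\gamma\|u-x_{k-1}\|+2^{-k}\varepsilon,\qquad\forall u\in X. \tag{5}$$

Taking $u=x_{k-1}$ in (5), summing over $k$ and using $g\ge0$, we get

$$\gamma\sum_{k=1}^{\infty}\|x_k-x_{k-1}\|\le g(x)+\varepsilon<\gamma d(x,S).$$

Hence $x_k$ converges to a point $w$ with $\|w-x\|<d(x,S)\le\|x-\bar x\|$. In particular, $w\notin S$ and $\|w-\bar x\|<2\|x-\bar x\|$, so $g$ is lower semicontinuous at $w$. Letting $k\to\infty$ in (5) with $u$ fixed, we get

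$$g(w)\le g(u)+\gamma\|u-w\|,\qquad\forall u\in X. \tag{6}$$

With $u=\bar x$, this gives $0<g(w)<2\gamma\|x-\bar x\|$. For $u\ne w$ with $f(u)\ge f(\bar x)$, we have $f(w)-f(u)=g(w)-g(u)$, so (6) gives $q(w,u)\le\gamma$. As $x\to\bar x$, we have $w\to\bar x$ and $g(w)\downarrow0$. Therefore ${}^{\circ}\overline{|\nabla f|}^{\diamond}(\bar x)\le\gamma$, and it remains to let $\gamma\downarrow\operatorname{Er}f(\bar x)$. $\square$

**Remark 2.1.** *The outline of part (ii) is the customary one [3, 8, 13, 14]: start where the error bound fails and move by less than $d(x,S)$ to a point satisfying (6). Bounding $g(w)$ by testing (6) at a point of $S$ also appears in the proof of [4, Proposition 3.1]. The difference lies in how $w$ is produced.*

For completeness, here is the accompanying result [8, Corollary 2.1]. Its Lipschitz part uses the same retreat along a segment as the proof of [8, Theorem 2.1 (ii)].

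**Corollary 2.1.** *Suppose that $X$ is complete and $f$ is lower semicontinuous near $\bar x$. Then*

$${}^{\circ}\overline{|\nabla f|}^{\diamond}(\bar x)\le\operatorname{Er}f(\bar x)\le{}^{+}\overline{|\nabla f|}^{\diamond}(\bar x).$$

*Both inequalities are equalities when $f$ is Lipschitz continuous near $\bar x$.*

*Proof.* By Theorem 2.1, it suffices to show that (3) does not exceed (4) when $f$ is Lipschitz with constant $l$ on some ball $B_{3\delta}(\bar x)$. Let $x\in B_\delta(\bar x)$ with $g(x)>0$. Then $r:=d(x,S)\in(0,\delta]$. Denote the supremum in (4) by $\sigma$. We claim that

$$q(x,u)\le\sigma+l(\alpha-r)/r\qquad\text{whenever } r<\alpha<2r \text{ and } 0<\|u-x\|<\alpha .$$

If $\|u-x\|<r$, then $u\notin S$, and so $q(x,u)\le\sigma$. Otherwise, take $\beta\in(0,r)$ and the point $v$ of the segment $[x,u]$ with $\|v-x\|=\beta$. Since $v\notin S$ and $u,v\in B_{3\delta}(\bar x)$,

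$$f(x)-f(u)=\big(f(x)-f(v)\big)+\big(f(v)-f(u)\big)\le\sigma\beta+l(\alpha-\beta).$$

Letting $\beta\to r$ and dividing by $\|u-x\|\ge r$ proves the claim. Now let $\alpha\downarrow r$, and then take the lower limit in $x$. $\square$

## 3 Metric Case

In this section $X$ is a metric space, and $\|u-x\|$ is replaced by $d(u,x)$ in all definitions.

The proof of Theorem 2.1 uses no linear structure, and it uses lower semicontinuity only for $g$. It also yields the later exact formula for the modulus; see [9], [17, Theorem 2.2] and [4, Corollary 3.5].

**Theorem 3.1.** *Suppose that $X$ is a complete metric space and $g$ is lower semicontinuous near $\bar x$. Then both estimates of Theorem 2.1 hold, and*

$$\operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ g(x)\downarrow0}\ \sup_{u\ne x}\frac{(g(x)-g(u))_+}{d(u,x)}. \tag{7}$$

*Proof.* The proof of Theorem 2.1 applies word for word. Restricting $u$ to $S$ shows that the supremum in (7) is at least $g(x)/d(x,S)$, which gives "$\le$". For each finite $\gamma>\operatorname{Er}f(\bar x)$, inequality (6) shows that this supremum is at most $\gamma$ at the points $w$ constructed above. Since $w\to\bar x$ and $g(w)\downarrow0$, this gives "$\ge$". $\square$

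## 4 Relationship with the Ekeland Variational Principle

Inequality (6) is the conclusion of Ekeland's principle in its non-strict form. The next proposition shows that Theorem 2.1 (ii) in turn implies the existence of such points in every Banach space. So a proof that quotes the principle is quoting the essential part of the theorem, and a comparison of proofs has to include the proof of the principle.

**Proposition 4.1.** *Let $Y$ be a normed space and equip $X=Y\times\mathbb R$ with the norm $\|y\|+|t|$. Suppose that ${}^{\circ}\overline{|\nabla f|}^{\diamond}(0)\le\operatorname{Er}f(0)$ for every lower semicontinuous $f:X\to[0,\infty]$ with $f(0)=0$. Then, for every lower semicontinuous $h:Y\to\mathbb R\cup\{\infty\}$ with finite infimum and every $\gamma>0$, there is a $w\in Y$ such that*

$$h(w)\le h(v)+\gamma\|v-w\|,\qquad\forall v\in Y. \tag{8}$$

*Proof.* We may take $\inf h=0$. Suppose that no $w$ satisfies (8). Then $h>0$ everywhere. Define

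$$f(y,t)=\begin{cases}t\,h(y/t),&\text{if } t>0,\\ 0,&\text{if } t\le0.\end{cases}$$

This function is lower semicontinuous on the open set $\{t>0\}$ and takes its minimum value at all other points, so it is lower semicontinuous on $X$. With $\bar x=0$ we have $S=\{t\le0\}$ and $d((y,t),S)=t$ for $t>0$. The points $(tz,t)$ with $t\downarrow0$ show that $\operatorname{Er}f(0)\le h(z)$ for every $z\in Y$. Hence $\operatorname{Er}f(0)=0$.

On the other hand, any $x$ with $0<f(x)<\infty$ has the form $(tz,t)$ with $t>0$ and $h(z)<\infty$. Since (8) fails for $w=z$, there is a $v\ne z$ with $h(z)-h(v)>\gamma\|v-z\|$. Then $q(x,u)>\gamma$ for $u=(tv,t)$. Thus ${}^{\circ}\overline{|\nabla f|}^{\diamond}(0)\ge\gamma>0$, a contradiction. $\square$

In particular, completeness cannot be omitted from Theorem 2.1 (ii). The next example uses the function from Sullivan's characterization of completeness [19].

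**Example 4.1.** *Let $Y$ be incomplete, let $z$ be a point of its completion outside $Y$, and take $h(y)=\|y-z\|$ and $\gamma=1/2$. Letting $v\to z$ in (8) would give $\|w-z\|\le\|w-z\|/2$, which is impossible for $w\in Y$. By Proposition 4.1, the estimate in Theorem 2.1 (ii) fails for some lower semicontinuous function on $Y\times\mathbb R$.*

Compared with the earlier arguments written out in full, the proof in Section 2 saves the following steps.

1) The order proof of Ekeland's principle [7, 10] works with the sets $D(x)=\{u: g(u)+\gamma\|u-x\|\le g(x)\}$. Besides choosing a sequence and proving that it converges, one shows that these sets are closed, that they are nested along the sequence, and that the limit belongs to all of them. One then proves that the limit is minimal. Here these four verifications are replaced by letting $k\to\infty$ in (5).

2) The orbit proof [15, Lemma 2.4, Theorems 3.2 and 3.9] needs no nesting. It checks instead that strict descent steps persist along convergent sequences, selects steps of nearly maximal length up to a fixed factor and a truncation, and argues by contradiction at the limit. None of this is needed here, because every $u\in X$ is a competitor in (5) at every step.

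3) To apply the principle to a function that is lower semicontinuous only near $\bar x$, the proof in [8] redefines $g$ as $\infty$ outside a ball. The points outside that ball still enter (4), so they call for a further, easy, estimate. Here lower semicontinuity is used at the single point $w$, and no truncation is made.

The iteration (5) is not required to decrease $g$, and the proof establishes neither $g(w)\le g(x)$ nor strict inequality in (6) for $u\ne w$. Both belong to the full Ekeland principle, but Theorem 2.1 needs neither.
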